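# Why do SVM margins settle on the training set? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Steinwart says that, for a universal kernel and slowly vanishing regularization, a support vector machine (SVM) is close to the pointwise minimizer of its risk at all but a small fraction of the training points. We give an elementary and self-contained proof. It rests on the observation that raising one label cannot lower the fitted value at the corresponding point. With this observation the main estimate follows by completing a square. No stability estimate, subdifferential calculus, exponential inequality or uniform law of large numbers is used. The hinge loss ($p=1$) and its square ($p=2$) are treated together, and the hypothesis $\lambda_n^{p+1}n\to\infty$ is weakened to $\lambda_n n\to\infty$.

## 1 Introduction

Many data-dependent bounds for SVMs are computed from the values $f_T(x_1),\dots,f_T(x_n)$ of the decision function on its own training set $T$. To judge such bounds one has to know where these values lie for large $n$. Steinwart [9, Thm. 1] showed that most of them are close to the minimizer of the conditional risk, and deduced that several margin-based and sparsity-based bounds predict poorly on noisy problems.

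The difficulty is that $f_T$ depends on the sample at which it is evaluated. In [9] this is handled by comparing $f_T$ in norm with the minimizer of the regularized population risk. The comparison uses a stability theorem from a separate paper and an exponential inequality in Hilbert space. This method is developed in [10] and has since become textbook material (cf. [11, Ch. 5 and 6]). For further consequences concerning the number of support vectors we refer to [2].

In this work we use no auxiliary minimizer of a population risk. After clipping, both losses depend on the label only through the product of the label and the clipped fitted value. Hence it suffices to bound the covariance of these two quantities. Since a fitted value is monotone in its own label, *removing the clipping can only increase this covariance*. The unclipped expression is linear in $f_T$, and the regularizer absorbs it.

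The individual ingredients are known. Clipping is standard for SVMs (cf. [4], [11]), and so are the formulas for the excess conditional risk (cf. [14]). The covariance between labels and fitted values, and its computation by flipping one label, appear in Efron's work on prediction error [5]. Losses whose label-dependent part is linear are studied in [8]. The monotonicity follows from the usual exchange argument of comparative statics (cf. [12]), and comparing a minimizer with a fixed competitor is the "basic inequality" of [6]. Our contribution is the use of monotonicity to remove the clipping, which we have not seen elsewhere, and the proof that results from it.

## 2 Preliminaries

We work in the setting of [9]. Let $X$ be a compact Hausdorff space with countable basis, that is, a compact metrizable space, and let $Y:=\{-1,1\}$. Let $k$ be a continuous kernel on $X$ with reproducing kernel Hilbert space $H$, and put $K^2:=\sup_x k(x,x)$. The kernel is *universal* if $H$ is dense in $C(X)$.

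For a Borel probability measure $P$ on $X\times Y$ with marginal $P_X$, we denote the conditional mean of the label by $m(x):=2P(1|x)-1$. Training sets $T=((x_1,y_1),\dots,(x_n,y_n))$ have distribution $P^n$, and $\mathbb E$ is the expectation over $T$.

Throughout, $\gamma>0$ and $p\in\{1,2\}$ are fixed. For $\lambda>0$ we write

$$
\ell(t):=\max\{0,\gamma-t\}^p,\qquad
\mathcal R(f):=\int \ell(yf(x))\,dP(x,y),
$$

$$
J_T(f):=\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\ell(y_if(x_i)).
$$

The SVM solution $f_T=f_{T,\lambda}$ is the minimizer of $J_T$ on $H$. It exists and is unique because, by convexity and the parallelogram law, every minimizing sequence converges. Comparison with $0$ gives $\lambda\|f_T\|_H^2\le\gamma^p$. If $T_j\to T$, then $J_{T_j}\to J_T$ uniformly on bounded sets, so $(f_{T_j})$ is a minimizing sequence for $J_T$. Thus $T\mapsto f_T$ is continuous, and all random variables below are bounded and measurable.

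The pointwise minimizer of the risk is

$$
f^*(x):=\begin{cases}\gamma\operatorname{sign}m(x)&\text{if }p=1,\\ \gamma\, m(x)&\text{if }p=2,\end{cases}
$$

where $\operatorname{sign}0:=0$. Following [9], deviations from it are measured by

$$
|t-t'|_\gamma:=\begin{cases}|t-t'|&\text{if }|t'|<\gamma,\\ \gamma-t&\text{if }t'\ge\gamma,\\ \gamma+t&\text{if }t'\le-\gamma,\end{cases}
$$

and the exceptional set of a function $f$ is

$$
E_\varepsilon(f):=\big\{x\in X:\ m(x)\ne0,\ |f(x)-f^*(x)|_\gamma\ge\varepsilon\big\}.
$$

Where $|m(x)|=1$ the pointwise minimizers form a half-line, but every choice gives the same set $E_\varepsilon(f)$.

Finally, $\bar t:=\max\{-\gamma,\min\{\gamma,t\}\}$ is the clipped value of $t\in\mathbb R$. We put $c:=p\gamma^{p-1}$ and

$$
D(x,t):=\begin{cases}|m(x)|\,|\bar t-f^*(x)|&\text{if }p=1,\\ (\bar t-f^*(x))^2&\text{if }p=2.\end{cases}
$$

## 3 Results on the margins of the training points

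Our aim is the following theorem. It contains [9, Thm. 1], since $\lambda_n\to0$ and $\lambda_n^{p+1}n\to\infty$ imply $\lambda_nn\to\infty$.

**Theorem 1.** *Suppose that $k$ is universal and that $\lambda_n>0$ satisfies $\lambda_n\to0$ and $\lambda_nn\to\infty$. Then for every Borel probability measure $P$ on $X\times Y$ and all $\varepsilon,\delta>0$,*

$$
P^n\Big(T:\ \big|\{i:x_i\in E_\varepsilon(f_{T,\lambda_n})\}\big|\le\delta n\Big)\to1 .
$$

It is a consequence of an inequality that holds for every sample size and does not require universality.

**Theorem 2.** *For all $n\ge1$, $\lambda>0$ and $g\in H$,*

$$
\mathbb E\,\frac1n\sum_{i=1}^nD\big(x_i,f_{T,\lambda}(x_i)\big)\ \le\ \lambda\|g\|_H^2+\mathcal R(g)-\mathcal R(f^*)+\frac{c^2K^2}{4\lambda n}.
$$

To prove it we need to know in which direction a fitted value moves when its label is changed, but not how far.

**Lemma 1.** *Let $T^+$ and $T^-$ be training sets that differ only in the $i$-th label, which is $+1$ in $T^+$ and $-1$ in $T^-$. Then $f_{T^-}(x_i)\le f_{T^+}(x_i)$.*

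Our last result is not needed for Theorem 1. It shows that the exponent of $\lambda_n$ in the condition $\lambda_nn\to\infty$ cannot be lowered further.

**Proposition 1.** *For every positive sequence $(\lambda_n)$ with $\liminf\lambda_nn=0$ there are a space $X$, a universal kernel $k$ and a distribution $P$ for which the conclusion of Theorem 1 fails.*

## 4 Comparison with other approaches

Like the proof in [9], ours approximates $f^*$ by elements of $H$ and converts a small excess risk into a small exceptional set. These two steps are elementary. The simplification concerns the dependence of $f_T$ on the sample, for which three other tools are available.

*Comparison with the population solution* [9, 10, 11]. One represents the population minimizer by a Bochner integral using subdifferential calculus, derives a stability estimate, and applies a concentration inequality in $H$. A second concentration inequality then returns to the sample. The stronger condition on $\lambda_n$ in [9] is the price of this norm comparison.

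*Leave-one-out stability* [3, 13, 14]. This gives convergence of the risk under the condition $\lambda_nn\to\infty$, so that condition is familiar from consistency results. The method can also be adapted to Theorem 1, and it is the shortest alternative we know. One derives a quantitative perturbation bound from strong convexity and the slope of the loss, which is unbounded for $p=2$. The bound is then applied once to the risk of the leave-one-out solution and once more to return to $f_T(x_i)$.

*Uniform convergence* [1, 7]. The clipped losses can be controlled on a ball of $H$ by symmetrization and the contraction principle. Inequality (2) below plays the role of contraction, and like the usual proof of that principle it conditions on all signs but one. However, it concerns a single function instead of a supremum and needs no symmetrization.

In our proof these tools are replaced by Lemma 1, which uses only the definition of a minimizer, and by one second moment.

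## 5 Proofs

*Proof of Lemma 1.* Let $\psi(t):=\ell(-t)-\ell(t)$. Both $\ell(-t)$ and $-\ell(t)$ are nondecreasing, the first strictly on $[-\gamma,\infty)$ and the second strictly on $(-\infty,\gamma]$. Hence $\psi$ is strictly increasing. Since $f_{T^\pm}$ minimizes $J_{T^\pm}$,

$$
\tfrac1n\psi\big(f_{T^-}(x_i)\big)=J_{T^-}(f_{T^-})-J_{T^+}(f_{T^-})\le J_{T^-}(f_{T^+})-J_{T^+}(f_{T^+})=\tfrac1n\psi\big(f_{T^+}(x_i)\big).\qquad\square
$$

*Proof of Theorem 2.* Put $r(x):=\gamma^p(1-|m(x)|^p)$. Clipping does not increase the loss, so for all $x\in X$, $y\in Y$ and $t\in\mathbb R$,

$$
\ell(yt)\ \ge\ (\gamma-y\bar t)^p\ =\ r(x)+D(x,t)-c\,\big(y-m(x)\big)\,\bar t. \tag{1}
$$

For $p=1$ the identity holds because $D(x,t)=\gamma|m(x)|-m(x)\bar t$, and for $p=2$ it follows by expanding the squares. At $t=f^*(x)$ we have equality in (1) and $D(x,t)=0$. Therefore $\mathcal R(f^*)=\int r\,dP_X$.

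Write $t_i:=f_T(x_i)$ and $\xi_i:=y_i-m(x_i)$. Condition on all entries of $T$ except $y_i$, and let $v^\pm$ be the value of $t_i-\bar t_i$ when $y_i=\pm1$. Since $t\mapsto t-\bar t$ is nondecreasing, Lemma 1 gives $v^+\ge v^-$. The two labels have probabilities $(1\pm m(x_i))/2$, so the conditional mean of $\xi_i(t_i-\bar t_i)$ is $\frac12(1-m(x_i)^2)(v^+-v^-)\ge0$. Thus

$$
\mathbb E\,\xi_i\bar t_i\ \le\ \mathbb E\,\xi_it_i. \tag{2}
$$

Let $Z:=\frac1n\sum_i\xi_i\,k(x_i,\cdot)$, so that $\frac1n\sum_i\xi_it_i=\langle f_T,Z\rangle_H$. Given $x_1,\dots,x_n$, the $\xi_i$ are independent and centered with variance at most $1$. Hence $\mathbb E\|Z\|_H^2\le K^2/n$.

Denote the left-hand side in Theorem 2 by $a$. Using the minimality of $f_T$, then (1), then (2), and finally completing the square, we obtain

$$
\begin{aligned}
\lambda\|g\|_H^2+\mathcal R(g)=\mathbb E\,J_T(g)
&\ \ge\ \mathbb E\,J_T(f_T)\\
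&\ \ge\ \mathcal R(f^*)+a+\mathbb E\Big[\lambda\|f_T\|_H^2-\frac cn\sum_{i=1}^n\xi_i\bar t_i\Big]\\
&\ \ge\ \mathcal R(f^*)+a+\mathbb E\Big[\lambda\|f_T\|_H^2-c\,\langle f_T,Z\rangle_H\Big]\\
&\ \ge\ \mathcal R(f^*)+a-\frac{c^2}{4\lambda}\,\mathbb E\|Z\|_H^2 .
\end{aligned}
$$

The bound on $\mathbb E\|Z\|_H^2$ gives the assertion. $\square$

*Proof of Theorem 1.* Let $a_n\ge0$ be the left-hand side in Theorem 2 for $\lambda=\lambda_n$. For each fixed $g\in H$ that theorem yields $\limsup a_n\le\mathcal R(g)-\mathcal R(f^*)$. The space $H$ is dense in $C(X)$, hence in $L_p(P_X)$, and $\mathcal R^{1/p}$ is $1$-Lipschitz on $L_p(P_X)$. Letting $g\to f^*$ in $L_p(P_X)$ we find $a_n\to0$.

Let $\rho(x)>0$ be the distance from $f^*(x)$ to the set $\{-\gamma,\gamma\}\setminus\{f^*(x)\}$. Suppose that $x\in E_\varepsilon(f)$ and put $t:=f(x)$. If $|t|\le\gamma$, then $|\bar t-f^*(x)|=|t-f^*(x)|_\gamma\ge\varepsilon$. If $|t|>\gamma$, then $\bar t\in\{-\gamma,\gamma\}$, and $\bar t\neq f^*(x)$ because otherwise $|t-f^*(x)|_\gamma<0$. In both cases

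$$
D(x,f(x))\ \ge\ \Delta(x):=|m(x)|\min\{\varepsilon,\rho(x)\}^p\ >\ 0 .
$$

The function $\Delta$ does not depend on $f$. Consequently, for all $f$, all $x\in X$ and all $\tau>0$,

$$
\mathbf 1_{E_\varepsilon(f)}(x)\ \le\ \mathbf 1_{\{0<\Delta<\tau\}}(x)+D(x,f(x))/\tau .
$$

Averaging over the training points and applying Markov's inequality gives

$$
P^n\Big(T:\ \big|\{i:x_i\in E_\varepsilon(f_{T,\lambda_n})\}\big|>\delta n\Big)\ \le\ \frac{P_X(0<\Delta<\tau)+a_n/\tau}{\delta}.
$$

Now let $n\to\infty$ and then $\tau\to0$. $\square$

*Proof of Proposition 1.* Let $X:=\{0,1\}^{\mathbb N}$, let $P_X$ be the fair coin-tossing measure, and let $P(1|x):=3/4$. Choose $n_1<n_2<\dots$ with $\lambda_{n_j}n_j\le4^{-j}$. Let $\mathcal C_j$ be the partition of $X$ according to the first $n_j$ coordinates, and define the continuous kernel

$$
k(x,x'):=\sum_{j\ge1}2^{-j}\sum_{C\in\mathcal C_j}\mathbf 1_C(x)\mathbf 1_C(x').
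$$

The feature map $x\mapsto(2^{-j/2}\mathbf 1_C(x))_{j,C}$ shows that each function $\sum_{C\in\mathcal C_j}b_C\mathbf 1_C$ lies in $H$ and has squared norm at most $2^j\sum_Cb_C^2$. These functions are dense in $C(X)$, so $k$ is universal.

Let $n=n_j$ and $\lambda=\lambda_n$. With probability at least $1-n^22^{-n}$ the points $x_i$ lie in distinct cells of $\mathcal C_j$. In that case some $g\in H$ satisfies $g(x_i)=\gamma y_i$ for all $i$ and $\|g\|_H^2\le2^jn\gamma^2$, whence $J_T(f_T)\le2^{-j}\gamma^2$. An index with $y_i=-1$ and $f_T(x_i)>0$ contributes at least $\gamma^p/n$ to $J_T(f_T)$, so there are at most $2^{-j}\gamma^{2-p}n$ such indices.

Every other index with $y_i=-1$ has $f_T(x_i)\le0$, and thus $x_i\in E_{\gamma/2}(f_T)$ because $f^*\ge\gamma/2$. The fraction of negative labels tends to $1/4$ in probability. Hence for $\varepsilon=\gamma/2$ and $\delta=1/8$ the probability in Theorem 1 tends to $0$ along $(n_j)$. $\square$

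## References

1. P.L. Bartlett and S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, *Journal of Machine Learning Research* **3** (2002), 463–482
2. P.L. Bartlett and A. Tewari, Sparseness vs estimating conditional probabilities: some asymptotic results, *Journal of Machine Learning Research* **8** (2007), 775–790
3. O. Bousquet and A. Elisseeff, Stability and generalization, *Journal of Machine Learning Research* **2** (2002), 499–526
4. D.-R. Chen, Q. Wu, Y. Ying and D.-X. Zhou, Support vector machine soft margin classifiers: error analysis, *Journal of Machine Learning Research* **5** (2004), 1143–1175
5. B. Efron, The estimation of prediction error: covariance penalties and cross-validation, *Journal of the American Statistical Association* **99** (2004), 619–632
6. S. van de Geer, "Empirical Processes in M-Estimation", Cambridge University Press, 2000
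7. M. Ledoux and M. Talagrand, "Probability in Banach Spaces", Springer, 1991
8. G. Patrini, F. Nielsen, R. Nock and M. Carioni, Loss factorization, weakly supervised learning and label noise robustness, arXiv:1602.02450, 2016
9. I. Steinwart, Which data-dependent bounds are suitable for SVM's?, manuscript, Friedrich-Schiller-Universität Jena
10. I. Steinwart, Sparseness of support vector machines, *Journal of Machine Learning Research* **4** (2003), 1071–1105
11. I. Steinwart and A. Christmann, "Support Vector Machines", Springer, 2008
12. D.M. Topkis, Minimizing a submodular function on a lattice, *Operations Research* **26** (1978), 305–321
13. T. Zhang, Leave-one-out bounds for kernel methods, *Neural Computation* **15** (2003), 1397–1437
14. T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, *Annals of Statistics* **32** (2004), 56–85
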